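# Message Size of Distributed Interval Observers for Linear Systems with Unknown Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper bounds the number of intervals that agents must exchange in a distributed interval observer for a linear discrete-time system with unknown inputs. The observers considered broadcast intervals for linear functions of a single state or input vector, and use the intervals they receive only as constraints. Directions may be adaptive, and memory and computation are unlimited. We study plants of order $n$ for which intersecting exact state sets converges at rate at most $\lambda<1$, on strongly connected networks where a broadcast reaches at most $\Delta$ agents, the sender included. If every agent satisfies a local rank condition on the unknown input, then $n$ intervals per agent and step suffice for stability, and order $n$ are necessary in the worst case. If the rank condition holds only jointly over each neighborhood, then for fixed $\Delta\ge2$ and $\lambda$ the worst-case number lies between $n^{\kappa-1-o(1)}$ and $O(n^{\kappa+1})$, where $\kappa=\ln\Delta/(2\ln(1/\lambda))$. Thus no single polynomial suffices for all rates, even with two agents.

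## I. Introduction

Networks that monitor a plant under attack need guaranteed state bounds that do not rely on a model of the attack. A natural method is for every agent to propagate a set of possible states and intersect it with the sets of its neighbors. Exact sets become too complicated to transmit, so agents send a list of intervals instead. The resulting loss is fed back through the dynamics and can destroy stability. We ask how long the list must be to prevent this.

*Literature review.* Our starting point is the observer of Khajenejad, Brown and Martínez [1], which extends [2] to nonlinear plants with unknown inputs. Each agent broadcasts one interval per state and input coordinate. The analysis requires every agent to satisfy a rank condition [1, Assumption 2], and [1, Remark 1] suggests removing it by letting neighbors supply the missing input components. For point-valued distributed observers, Zhao et al. [3] have replaced local rank conditions by joint ones. For plants without unknown inputs, Li et al. [4] show that intersecting exact sets gives bounded estimates under collective detectability, with no limit on message size.

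In centralized estimation, the limitations of fixed coordinates can be overcome by time-varying coordinates [5], [6] or redundant ones [7]. Lower bounds on the number of facets are known for polytopic Lyapunov functions of switched systems [8]. These works do not bound the communication of an observer with adaptive directions and unlimited memory, and we know of no earlier lower bound of that kind for interval exchange.

*Contribution.* We compare interval exchange with exact set intersection on linear plants.

1) We construct plants that satisfy the rank condition jointly, on which exact intersection converges at rate at most $\lambda$, but every observer with at most $n^{\kappa-1-o(1)}$ intervals per agent and step diverges ($\Delta$ and $\lambda$ fixed). This covers all gains, coordinate changes and liftings. It also covers repeated communication rounds and feedback of input intervals, provided that received intervals are used only as constraints.

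2) Under the same joint condition, we show that $O(n^{\kappa+1})$ intervals always suffice. This determines the exponent to within $\pm1$.

3) Under the local condition of [1], on strongly connected graphs, we show that $n$ intervals in periodically varying directions come arbitrarily close to the rate of exact intersection. The number $n$ is optimal up to a constant factor.

The message size in [1] is therefore of the right order under its own rank assumption, while relaxing that assumption can make the required size superpolynomial. The lower bounds also apply to the class of nonlinear plants in [1], since it contains the linear ones. The upper bounds are proved only for linear plants.

Several ingredients are borrowed. Polytopes with few facets are known to approximate a Euclidean ball poorly [9]. Backward propagation of directions comes from support-function reachability [10]. Trading size for a root of a dimension factor is familiar from joint spectral radius approximation [11].

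## II. Preliminaries

*Notation.* Let $[r]=\{1,\dots,r\}$. The symbols $Q$ and $\mathbb B$ denote the unit balls of the maximum and Euclidean norms, in the dimension given by the context. Sums of sets are Minkowski sums, symmetry is about the origin, and $h(Y,p)=\sup_{\xi\in Y}p^\top\xi$. For a finite set $\mathcal P$ of directions, the *interval hull* of $Y$ is
$$[Y]_{\mathcal P}=\{\xi:\ p^\top\xi\in p^\top Y\ \text{ for all }p\in\mathcal P\}.$$
It contains $Y$, is monotone in $Y$, and commutes with positive scaling. Operations on tuples of sets are componentwise, and $Q$ also denotes $(Q,\dots,Q)$.

We use four known facts. The first combines a maximum-volume argument with a sparsified John decomposition, as in [12].

**Proposition 1 (Few Directions).** *Let $Y=\{\xi\in W:|p^\top\xi|\le1,\ p\in\mathcal S\}$, with $W\subseteq\mathbb R^n$ a subspace and $\mathcal S$ finite. Every symmetric polyhedron has this form.*

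*(a) Some subset of at most $n$ elements of $\mathcal S$ defines, within $W$, a set contained in $nY$.*

*(b) Some $\mathcal P$ with $|\mathcal P|\le n$ satisfies $[Y]_{\mathcal P}\subseteq nY$.*

*(c) If $Y$ is bounded, some $\mathcal P$ with $|\mathcal P|\le4n$ satisfies $[Y]_{\mathcal P}\subseteq3\sqrt n\,Y$.*

Appendix A derives this form of the statement.

**Proposition 2 (Kashin [15]).** *There is an absolute constant $c_K\in(0,1]$ such that, for every $r\ge1$ and $q=\lceil r/2\rceil$, some $U\in\mathbb R^{r\times q}$ with orthonormal columns satisfies $\|Up\|_1\ge c_K\sqrt r\,\|p\|_2$ for all $p$.*

**Proposition 3 (Restricted Isometry [16], [17, Theorem 12.31]).** *There is an absolute constant $C_R$ with the following property. Take $\Gamma\ge2$ orthonormal $\pm1$-valued functions on a probability space, and integers $\ell\ge1$ and $q\ge C_R\ell\ln^4\Gamma$. Then there are $q$ sample points such that the vectors $s_1,\dots,s_\Gamma\in\mathbb R^q$ of sampled values, divided by $\sqrt q$, satisfy*
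$$\sum_{\gamma\in I}(p^\top s_\gamma)^2\le2\|p\|_2^2\qquad\text{for all }p\text{ and all }|I|\le\ell. \tag{1}$$

**Proposition 4 (Hoffman [18]).** *For every matrix $P$ there is a constant $c$ such that, whenever $\{\zeta:P\zeta\le z\}$ is nonempty, every $\xi$ is within maximum-norm distance $c\|\max(P\xi-z,0)\|_\infty$ of it.*

## III. Problem Formulation

A network of $N$ agents observes the plant
$$x_{k+1}=Ax_k+Bw_k+Gd_k,\qquad y^i_k=C^ix_k+D^iv^i_k+H^id_k, \tag{2}$$
with $x_k\in\mathbb R^n$. The initial state lies in a known box of width $\delta_0$, and the noises lie in known boxes of width at most $\delta$. The input $d_k\in\mathbb R^{n_d}$ is arbitrary. Agent $i$ hears the agents in $\mathcal N_i$, and $i\in\mathcal N_i$. The *degree* of the graph is $\max_j|\{i:j\in\mathcal N_i\}|$.

***Elimination of the Unknown Input.*** Choose $\Lambda_j$, and define $E_j$ and $F_j$, by
$$\ker\Lambda_j=\operatorname{range}\begin{bmatrix}G&0\\H^j&0\\0&H^j\end{bmatrix},\qquad E_j\xi'-F_j\xi=\Lambda_j\begin{bmatrix}\xi'-A\xi\\-C^j\xi\\-C^j\xi'\end{bmatrix}. \tag{3}$$
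Then $E_j\xi'=F_j\xi$ exactly when a noise-free transition from $\xi$ to $\xi'$ can give agent $j$ zero output at both instants. Put
$$R_j(K)=\{\xi':E_j\xi'=F_j\xi\text{ for some }\xi\in K\}.$$

**Assumption 1 (Neighborhood Rank).** $\bigcap_{j\in\mathcal N_i}\ker E_j=\{0\}$ for every $i$.

**Assumption 2 (Local Rank).** $\ker E_j=\{0\}$ for every $j$.

Assumption 1 is in force throughout. The stronger Assumption 2 is used only where stated, and it follows from [1, Assumption 2]. Indeed, an element of $\ker E_j$ has the form $Gd$ with $H^jd=0$ and $C^jGd\in\operatorname{range}H^j$. The condition in [1] says that only $d=0$ has these two properties.

**Definition 1 (Rate of Exact Intersection).** For a tuple $K=(K^1,\dots,K^N)$, let
$$\Phi(K)^i=\bigcap_{j\in\mathcal N_i}R_j(K^j).$$
Let $\varrho_k$ be the least $\varrho\ge0$ with $\Phi^k(Q)\subseteq\varrho Q$, and let $\lambda_*=\lim_k\varrho_k^{1/k}$.

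The map $\Phi$ is monotone and commutes with positive scaling. By Assumption 1 it preserves boundedness. Hence $\varrho_k$ is finite and submultiplicative, and the limit exists. On zero data, $\Phi$ is the propagate-and-intersect recursion of [1] with exact sets in place of boxes.

**Definition 2 ($m$-Interval Observer).** At each time $k\ge0$, after reading its output, every agent broadcasts at most $m$ *statements*, in any order and over any number of rounds. A statement has the form $p^\top x_t\in I$ or $p^\top d_t\in I$, where $t\le k$ and $I$ is a closed interval.

A trajectory of (2) is *compatible* for agent $i$ if it respects the initial and noise boxes, reproduces the outputs that $i$ has read, and satisfies the statements that $i$ has heard. A statement must hold on every trajectory compatible for its sender. Otherwise it may be chosen by any rule.

The estimate $X^i_k$ is the set of values of $x_k$ on the trajectories compatible for $i$ at the end of step $k$. The error $e_k$ is the largest maximum-norm diameter of the sets $X^i_k$.

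The algorithm of [1] is an $(n+n_d)$-interval observer whose framers enclose $X^i_k$. The definition does not allow data to be decoded from the digits of an endpoint. Some such restriction is needed for any lower bound on real-valued messages.

**Definition 3 (Stability and Divergence).** An observer is *collectively input-to-state stable* (C-ISS) with rate $\mu\in(0,1)$ if, for some $c$, all runs satisfy $e_k\le c(\mu^k\delta_0+\delta)$. It *diverges* if $\sup_ke_k=\infty$ on the *zero run*, in which the initial box is $Q$ and the true state, input and noise vanish.

Divergence also excludes the non-exponential version of C-ISS used in [1].

**Problem 1.** Let $\Delta\ge2$ and $\lambda\in(0,1)$. Consider all plants of order $n$, on strongly connected graphs of degree at most $\Delta$, that satisfy Assumption 1 and $\lambda_*\le\lambda$. Find the least $m=m^*(n,\Delta,\lambda)$ for which each has a C-ISS $m$-interval observer. Find the corresponding number $m^*_{\rm loc}(n,\Delta,\lambda)$ under Assumption 2.

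Our bounds are stated in terms of
$$\kappa=\frac{\ln\Delta}{2\ln(1/\lambda)}.$$

## IV. Lower Bound on the Message Size

In the plant constructed below, uncertainty circulates through $L$ layers of the state. A cube is first projected onto a nearly round body, which agent 1 must describe to agent 2. The following layers probe this description in $\Delta^{L-3}$ directions and average the results into the sides of a new cube. A short description is too wide, by a factor of almost $\sqrt n$, in most of these directions. This outweighs the contraction $\lambda^L$ for $L$ up to about $\ln n/(2\ln(1/\lambda))$, where $\Delta^L\approx n^\kappa$.

### A. Plant Construction

Take integers $a,b\ge0$ and $\ell\ge1$, and put
$$r=\Delta^b,\qquad q=\lceil r/2\rceil,\qquad L=a+b+3,\qquad\Gamma=r\Delta^a.$$
Assume $\Gamma\ge2$ and $q\ge C_R\ell\ln^4\Gamma$, and take $U$ from Proposition 2.

Consider independent uniform signs $\sigma_\alpha$ for $\alpha\in[r]$, and $g_{t,j}$ for $t\in[a]$, $j\in[\Delta]$. The $\Gamma$ products $\sigma_\alpha\prod_tg_{t,\omega_t}$, with $\omega\in[\Delta]^a$, are orthonormal. Sample them as in Proposition 3. From now on $\sigma_\alpha$ and $g_{t,j}$ denote the resulting vectors in $\{\pm1\}^q$. The unit vectors
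$$s_{\alpha,\omega}=q^{-1/2}\operatorname{diag}(g_{1,\omega_1})\cdots\operatorname{diag}(g_{a,\omega_a})\,\sigma_\alpha$$
then satisfy (1).

Let $S\in\mathbb R^{r\times q}$ have rows $q^{-1/2}\sigma_\alpha^\top$. Identify $[r]$ with $[\Delta]^b$, and let $\Pi_{t,j}\in\mathbb R^{r\times r}$ project onto the coordinates whose $t$-th digit is $j$.

Layers are indexed modulo $L$. Put $n_t=q$ for $1\le t\le a+2$, and $n_t=r$ for the other layers. Define $M_{t,j}:\mathbb R^{n_t}\to\mathbb R^{n_{t+1}}$ by the table below, with all unlisted matrices zero.

| Stage | Matrices |
|---|---|
| Projection | $M_{0,1}=r^{-1/2}U^\top$ |
| Handover | $M_{1,2}=I$ |
| Averaging | $M_{1+t,j}=\Delta^{-1}\operatorname{diag}(g_{t,j})$ for $t\in[a]$, $j\in[\Delta]$ |
| Readout | $M_{a+2,1}=S$ |
| Splitting | $M_{a+2+t,j}=\Pi_{t,j}$ for $t\in[b]$, $j\in[\Delta]$ |

There are $\Delta$ agents on the complete graph. The state and the input each have one block in $\mathbb R^{n_t}$ for every layer $t$ and agent $j$. Denote these blocks by $x[t,j]$ and $d[t,j]$, and put $\bar x[t]=\sum_jx[t,j]$. The plant is noise-free:
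$$x_{k+1}=d_k,\qquad y^j_k=\big(d_k[t+1,j]-\lambda M_{t,j}\,\bar x_k[t]\big)_{t=0}^{L-1}. \tag{4}$$
Given the state, each agent recovers its own blocks of the input and depends on its neighbors for the rest. This is the situation of [1, Remark 1].

**Lemma 1.** *Plant (4) has order at most $L\Delta r$, satisfies Assumption 1, and has $\lambda_*\le\lambda$.*

*Proof.* See Appendix B. ∎

### B. Trajectories That Cannot Be Excluded

Fix an observer for (4), its zero run, and a horizon $\bar k\equiv1\pmod L$. Regard statements about $d_t$ as statements about $x_{t+1}$. For $k\equiv1\pmod L$, consider the statements about $x_k$ that agent 1 broadcasts up to the end of step $\bar k$. Let $\mathcal P_k\subset\mathbb R^q$ consist of the $[1,1]$ blocks of their directions. Starting from $K^j_0=Q\subset\mathbb R^r$, define
$$\widehat K^j_k=\begin{cases}[K^1_k]_{\mathcal P_k}&\text{if }j=1\text{ and }k\equiv1,\\K^j_k&\text{otherwise,}\end{cases}\qquad K^j_{k+1}=\lambda M_{k,j}\sum_{l=1}^\Delta\widehat K^l_k. \tag{5}$$

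**Lemma 2 (Inner Bound).** *Every point of $K^1_{\bar k}$ is the $[1,1]$ block of a point of $X^1_{\bar k}$.*

*Proof.* See Appendix C. ∎

**Lemma 3 (Growth over One Cycle).** *Let $k\equiv1\pmod L$ and $K^1_k\supseteq\rho\mathbb B$. Then $K^1_{k+L}\supseteq c_K\lambda^L\rho\,\mathbb B$. If also $|\mathcal P_k|\le c_K^2\Gamma/(8\ell)$, then*
$$K^1_{k+L}\supseteq\tfrac18c_K\sqrt\ell\,\lambda^L\rho\,\mathbb B.$$

*Proof.* See Appendix D. ∎

### C. Divergence

A suitable choice of $a$, $b$ and $\ell$ gives the main result.

**Theorem 1 (Lower Bound).** *There is an absolute constant $C_0$ with the following property. Let $n,\Delta\ge2$ and $\lambda\in(0,1)$, and put*
$$\tau=\Big\lceil\frac{\ln n}{\ln(1/\lambda)}\Big\rceil,\qquad\nu=\frac{n}{C_0\Delta^3\tau^5}.$$
*If $1\le m\le\nu^\kappa/(\Delta^3n)$, then there is a noise-free plant of order $n$, with $\Delta$ agents on the complete graph, that satisfies Assumption 1 and $\lambda_*\le\lambda$, and on which every $m$-interval observer diverges. This remains true if only agent 1 is limited to $m$ statements per step.*

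*Proof.* See Appendix E. ∎

**Remark 1.** The obstruction lies in the exchange of intervals. An agent holding all raw outputs of (4) would know $x_{k+1}-\bar Ax_k$ for a fixed matrix $\bar A$. Since $\bar A^kQ\subseteq\Phi^k(Q)^i$, this matrix has spectral radius at most $\lambda$. Theorem 1 does not apply to algorithms that forward measurements or joint constraints on $(x_t,d_t)$.

## V. Observer Synthesis with Bounded Messages

The observers in this section use one round per step, send only intervals for the current state, and choose their directions offline.

### A. Periodic Schedules

A *schedule* of length $T$ and size $m$ assigns to each agent $j$ and step $t\in[T]$ a set $\mathcal P^j_t$ of at most $m$ directions. Its *nominal run* from a tuple $K_0$ is
$$Y^j_t=R_j(K^j_{t-1}),\qquad K^i_t=Y^i_t\cap\bigcap_{j\in\mathcal N_i}[Y^j_t]_{\mathcal P^j_t}. \tag{6}$$
The run is monotone in $K_0$, commutes with positive scaling, and can only shrink when directions are added. The associated *periodic observer* repeats the schedule from time 1 on, broadcasting the tightest valid interval in each scheduled direction.

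**Lemma 4 (Nominal Contraction Implies C-ISS).** *Let $\mu\in(0,1)$. If the nominal run from $Q$ is bounded at every step and $K_T\subseteq\mu^TQ$, then the periodic observer is C-ISS with rate $\mu$.*

*Proof.* See Appendix F. ∎

Both designs begin with an *opening* of some length $T_0$. At step $t$, agent $j$ uses the directions that Proposition 1(b) gives for $R_j(\Phi^{t-1}(Q)^j)$. The opening has size $n$, and by induction its nominal run from $Q$ satisfies
$$K_{T_0}\subseteq n^{T_0}\Phi^{T_0}(Q). \tag{7}$$

### B. Design under the Neighborhood Rank Condition

The first design loses a factor $3\sqrt n$ only once every $T$ steps. In between, the agents send the directions that will be needed at the end of those steps.

**Theorem 2 (Upper Bound).** *Suppose that Assumption 1 holds and the graph has degree at most $\Delta$. For every integer $T\ge1$ and every $\mu$ with $(3\sqrt n)^{1/T}\lambda_*<\mu<1$, some periodic $5n\Delta^T$-interval observer is C-ISS with rate $\mu$. In particular,*
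$$m^*(n,\Delta,\lambda)\le5\Delta n(9n)^\kappa.$$

*Proof.* See Appendix G. ∎

### C. Design under the Local Rank Condition

Under Assumption 2 and strong connectivity, the nominal sets eventually lie in a subspace on which every local update is invertible. Each useful bound then travels along a single walk in the graph, and the factor $\Delta^T$ disappears.

**Theorem 3 (Linear Message Size).**

*(a) Suppose that Assumption 2 holds and the graph is strongly connected. For every $\mu$ with $\lambda_*<\mu<1$, some periodic $n$-interval observer is C-ISS with rate $\mu$.*

*(b) For every even $n$ and every $\lambda\in(0,1)$, there is a plant of order $n$, with two agents on the complete graph, that satisfies Assumption 2 and $\lambda_*\le\lambda$, and on which every $m$-interval observer with $m<n/36$ diverges.*

*Hence $n/36\le m^*_{\rm loc}(n,\Delta,\lambda)\le n$ for even $n$.*

*Proof.* See Appendix H. ∎

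**Remark 2.** Both designs use global plant data, and we give no bound on their periods. They need only finite memory, because the proof of Lemma 4 is unchanged if each agent keeps only a bounding box at the end of a period.

## VI. Illustrative Regimes and Comparisons

Substitution in Theorems 1–3 gives the following orders as $n\to\infty$ through even values.

| Regime | $m^*_{\rm loc}$ | $m^*$ |
|---|---|---|
| $\Delta,\lambda$ fixed | $\Theta(n)$ | between $\Omega(n^{\kappa-1}/\ln^{5\kappa}n)$ and $O(n^{\kappa+1})$ |
| $\lambda=1/2$, $\Delta=\lfloor n^{1/6}\rfloor$ | $\Theta(n)$ | $n^{\Theta(\ln n)}$ |
| $\Delta=2$, $\lambda=\exp(-n^{-1/6})$ | $\Theta(n)$ | $\exp(\Theta(n^{1/6}\ln n))$ |

In the second row $\nu=n^{1/2-o(1)}$ and $\kappa=\Theta(\ln n)$. In the third, $\nu=n^{1/6-o(1)}$ and $\kappa=\Theta(n^{1/6})$.

For example, two agents and $\lambda=0.99$ give $\kappa\approx34.48$, so $n^{33}<m^*<n^{36}$ for all large $n$. These are worst-case asymptotic statements, and we have not optimized $C_0$.

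The time-varying and redundant coordinates of [5]–[7] are choices of directions in Definition 2, so adding them to the algorithm of [1] cannot avoid Theorem 1. Without unknown inputs, as in [2] and [4], Assumption 2 holds automatically, and Theorem 3(a) applies on strongly connected graphs.

## VII. Conclusion and Future Work

For linear plants on strongly connected graphs, the local rank condition lets $n$ intervals per message come arbitrarily close to the rate of exact set intersection. When the condition holds only over neighborhoods, stability alone requires $n^{\kappa+O(1)}$ intervals in the worst case, for fixed degree and rate. It remains open to close the gap between the exponents $\kappa-1$ and $\kappa+1$, to bound the periods, and to find upper bounds for nonlinear plants.

## Appendix

### A. Proof of Proposition 1

Let $n'=\dim W$, and view $\mathcal S$ as a set of functionals on $W$. Choose from $\mathcal S$ a basis of its span with the largest absolute determinant. It has at most $n'$ elements. By Cramer's rule, every member of $\mathcal S$ is a combination of them with coefficients in $[-1,1]$. This proves (a), and adding a basis of $W^\perp$ proves (b).

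For (c), John's theorem [13] gives coordinates on $W$ in which $\mathbb B\subseteq Y$, unit vectors $u_t$ with $|u_t^\top\xi|\le1$ on $Y$, and weights $c_t>0$ with $\sum c_tu_tu_t^\top=I$. By [14, Theorem 3.1], any such decomposition has new weights $c'_t\ge0$, at most $4n'$ of them nonzero, with
$$I\preceq\sum c'_tu_tu_t^\top\preceq9I.$$
If $\xi\in W$ satisfies $|u_t^\top\xi|\le1$ for the retained vectors, then $\|\xi\|_2^2\le\sum c'_t\le9n'$. Hence $\xi\in3\sqrt n\,Y$. Adding a basis of $W^\perp$ gives at most $4n$ directions. ∎

### B. Proof of Lemma 1

The bound on the order follows from $n_t\le r$. Each $H^j$ has full row rank, so $E_j\xi'=F_j\xi$ means
$$\xi'[t+1,j]=\lambda M_{t,j}\bar\xi[t]\quad\text{for all }t.$$
Thus $\ker E_j$ consists of the vectors whose blocks $[t,j]$ vanish for all $t$, and Assumption 1 holds.

Put $\Omega_t=\mathbb B$ for $1\le t\le a+2$, and $\Omega_t=Q$ for the other layers. Then
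$$\sum_jM_{t,j}\Omega_t\subseteq\Omega_{t+1}.$$
For the projection, this holds because $\|U^\top\xi\|_2\le\sqrt r$ on $Q$. The handover and averaging stages preserve $\mathbb B$. The rows of $S$ are unit vectors. Finally, $\sum_j\Pi_{t,j}Q=Q$.

Suppose that every point of every component of $K$ satisfies $\bar\xi[t]\in\rho\,\Omega_t$ for all $t$. The inclusion above gives the same property for $\Phi(K)$ with $\lambda\rho$ in place of $\rho$. It also puts each individual block in $\lambda\rho\,\Omega_t$, so $\Phi(K)\subseteq\lambda\rho Q$. For $K=Q$ we may take $\rho=\Delta\sqrt q$. Therefore $\varrho_k\le\Delta\sqrt q\,\lambda^k$. ∎

### C. Proof of Lemma 2

Let $\mathcal T^i$ be the set of sequences $(x_k)_{k\ge0}$ such that:

- $x_k$ vanishes outside layer $k\bmod L$;
- $x_k[k,l]\in\widehat K^l_k$ for all $l\ne i$;
- $x_0[0,i]\in K^i_0$, and $x_{k+1}[k+1,i]=\lambda M_{k,i}\bar x_k[k]$.

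With $d_k=x_{k+1}$, these are trajectories of (4) that start in $Q$ and give agent $i$ zero output at all times.

As the trajectory ranges over $\mathcal T^i$, layer $k$ of $x_k$ ranges over exactly
$$K^i_k\times\prod_{l\ne i}\widehat K^l_k, \tag{8}$$
with the factors placed in agent order. This is clear for $k=0$. If it holds at time $k$, then block $i$ at time $k+1$ ranges over $\lambda M_{k,i}(K^i_k+\sum_{l\ne i}\widehat K^l_k)$. This set equals $K^i_{k+1}$, because $K^i_k=\widehat K^i_k$ unless $i=1$ and $k\equiv1$, and in that case $M_{1,1}=0$. The other blocks are chosen freely, which proves (8).

We claim that through step $\bar k$, all of $\mathcal T^i$ remains compatible for agent $i$, for every $i$. We use induction on the statements in the order they are sent. Suppose that agent $j$ broadcasts $p^\top x_k\in I$. By the induction hypothesis, $I$ contains the image under $p^\top$ of the set (8) for $j$.

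This image equals the image of $\prod_l\widehat K^l_k$. Indeed, the two products can differ only when $j=1$ and $k\equiv1$. In that case $p[1,1]\in\mathcal P_k$, so $K^1_k$ and $\widehat K^1_k$ have the same image under $p[1,1]^\top$.

Since $\prod_l\widehat K^l_k$ contains (8) for every $i$, the statement holds on every $\mathcal T^i$. This proves the claim. The lemma follows from (8) with $i=1$ and $k=\bar k$. ∎

### D. Proof of Lemma 3

Put $P=\widehat K^1_k$. Since $M_{0,l}=0$ for $l\ne1$, we have $\sum_l\widehat K^l_k=P$. Linear maps distribute over Minkowski sums, and the products $\Pi_{b,j_b}\cdots\Pi_{1,j_1}$ are the $r$ projections onto single coordinates. Unrolling (5) over one cycle therefore gives
$$K^1_{k+L}=\lambda^Lr^{-1/2}U^\top\prod_{\alpha\in[r]}I_\alpha,\qquad I_\alpha=\Delta^{-a}\sum_{\omega\in[\Delta]^a}s_{\alpha,\omega}^\top P. \tag{9}$$

Since $P\supseteq\rho\mathbb B$, every $I_\alpha$ contains $[-\rho,\rho]$. The support function of $r^{-1/2}U^\top Q$ is $r^{-1/2}\|Up\|_1\ge c_K\|p\|_2$. This proves the first assertion.

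For the second, call $(\alpha,\omega)$ *covered* if $|p^\top s_{\alpha,\omega}|>2\|p\|_2/\sqrt\ell$ for some $p\in\mathcal P_k$. By (1), each $p$ covers fewer than $\ell$ pairs. So at most $c_K^2r\Delta^a/8$ pairs are covered.

If $(\alpha,\omega)$ is not covered, then $\zeta=\frac12\rho\sqrt\ell\,s_{\alpha,\omega}$ satisfies $|p^\top\zeta|\le\rho\|p\|_2$ for all $p\in\mathcal P_k$. Thus $\pm\zeta\in P$, and $s_{\alpha,\omega}^\top P$ contains $[-\frac12\rho\sqrt\ell,\frac12\rho\sqrt\ell]$.

Call $\alpha$ *bad* if more than half of its $\Delta^a$ pairs are covered. There are at most $c_K^2r/4$ bad indices. For every other index, $I_\alpha\supseteq[-\frac14\rho\sqrt\ell,\frac14\rho\sqrt\ell]$. By Proposition 2, the Cauchy–Schwarz inequality and $\|Up\|_2=\|p\|_2$,
$$\sum_{\alpha\text{ not bad}}|(Up)_\alpha|\ge c_K\sqrt r\,\|p\|_2-\tfrac12c_K\sqrt r\,\|p\|_2 .$$
Hence (9) contains a compact convex set whose support function is at least $\frac18c_K\sqrt\ell\,\lambda^L\rho\|p\|_2$. ∎

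### E. Proof of Theorem 1

*Parameters.* Put $C_1=2(32/c_K)^2$ and $C_0=C_1\max\{10C_R,16/c_K^2\}$. The hypothesis on $m$ forces $\nu>1$. Let $r=\Delta^b$ be the largest power of $\Delta$ not exceeding $n/(\Delta\tau)$, so that $r>n/(\Delta^2\tau)>2$. Set
$$L=\Big\lfloor\frac{\ln\nu}{2\ln(1/\lambda)}\Big\rfloor\le\tau,\qquad\ell=\big\lceil(32/c_K)^2\nu\big\rceil\le C_1\nu .$$
Then
$$\Gamma=\Delta^{L-3}\ge\nu^\kappa/\Delta^4\ge mn/\Delta\ge r,$$
so $a=L-3-b\ge0$. Since $\ln^4\Delta\le5\Delta$,
$$C_R\ell\ln^4\Gamma\le5C_RC_1\nu\Delta\tau^4\le\frac n{2\Delta^2\tau}\le q .$$
Plant (4) is therefore defined, and its order is at most $L\Delta r\le n$. Pad it to order $n$ with unmeasured states obeying $x_{k+1}=0$. This preserves Assumption 1 and $\lambda_*\le\lambda$. Lemma 2 still holds, with the extra states set to zero in $\mathcal T^i$.

We need two more inequalities:
$$c_K\lambda^L\sqrt\ell\ge32,\qquad16\,m\ell L(1+\ln\ell)\le c_K^2\Gamma. \tag{10}$$
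The first follows from $\lambda^L\ge\nu^{-1/2}$. For the second, $\ell\le n/\Delta\le\Gamma\le\Delta^\tau$ gives $1+\ln\ell\le\tau\Delta$. The left side is then at most $16C_1m\nu\tau^2\Delta\le c_K^2mn/\Delta\le c_K^2\Gamma$.

*Growth.* Take $\bar k=1+JL$ with $J\ge1$. Up to that step, agent 1 makes at most $m(JL+2)\le2mJL$ statements. Let $J'$ count the times $k\in\{1,1+L,\dots,1+(J-1)L\}$ with $|\mathcal P_k|>c_K^2\Gamma/(8\ell)$. By (10),
$$J'\le\frac{16mJL\ell}{c_K^2\Gamma}\le\frac J{1+\ln\ell},\qquad\text{so}\qquad\ell^{-J'/2}\ge2^{-J}.$$
Proposition 2 gives $K^1_1\supseteq c_K\lambda\mathbb B$. Applying Lemma 3 to each cycle, we find that $K^1_{\bar k}$ contains a ball of radius
$$c_K\lambda\Big(\frac{c_K\lambda^L}8\Big)^J\ell^{(J-J')/2}\ \ge\ c_K\lambda\Big(\frac{c_K\lambda^L\sqrt\ell}{16}\Big)^J\ \ge\ c_K\lambda2^J .$$
By Lemma 2, $e_{1+JL}\ge c_K\lambda2^J$ for every $J$. Only the statements of agent 1 were counted. ∎

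### F. Proof of Lemma 4

Take two trajectories with the same outputs at agent $j$ at two consecutive times. By (3), their state differences $\xi,\xi'$ satisfy $\|E_j\xi'-F_j\xi\|_\infty\le\varepsilon$, where $\varepsilon=c_0\delta$ and $c_0$ depends only on the plant.

Let $K_t(\rho,\varepsilon)$ be the run (6) from $\rho Q$, with the equation defining $R_j$ relaxed to this inequality. We have $[Y]_{\mathcal P}-[Y]_{\mathcal P}\subseteq[Y-Y]_{\mathcal P}$. Also, the difference set of an intersection lies in the intersection of the difference sets. Induction on $t$ thus gives
$$X^i_{lT+t}-X^i_{lT+t}\subseteq K^i_t(\rho,\varepsilon)\qquad\text{for }0\le t\le T\text{ and }\rho>e_{lT}.$$

Membership in $K^i_t(\rho,\varepsilon)$ is expressed by homogeneous linear inequalities in $\rho,\varepsilon,\xi$ and finitely many auxiliary vectors. Each update needs one predecessor, and each direction $p$ of a hull needs one witness $\zeta\in Y$ with $p^\top\zeta=p^\top\xi$. Eliminating these vectors gives
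$$K^i_t(\rho,\varepsilon)=\{\xi:P\xi\le\rho z+\varepsilon z'\}\qquad(\rho,\varepsilon\ge0),$$
with $P,z,z'$ independent of $\rho$ and $\varepsilon$. For $\rho>0$, the set $K^i_t(\rho,0)=\rho K^i_t$ contains the origin. Proposition 4 then yields
$$K^i_t(\rho,\varepsilon)\subseteq\rho K^i_t+c_1\varepsilon Q$$
for a constant $c_1$.

It follows that $e_{(l+1)T}\le\mu^Te_{lT}+c_1\varepsilon$, and that $e_{lT+t}\le c_2e_{lT}+c_1\varepsilon$ for $t\le T$. Iterating from $e_0\le\delta_0$ proves the lemma. ∎

### G. Proof of Theorem 2

*A contracting tuple.* Choose $\theta>\lambda_*$ with $3\sqrt n\,\theta^T<\mu^T$, and $T_0\ge1$ with $\varrho_{T_0}\le\theta^{T_0}$. Define the tuple of symmetric polytopes
$$V=\bigcap_{t=0}^{T_0-1}\theta^{-t}\Phi^t(Q)\subseteq Q.$$
Monotonicity and $\Phi^{T_0}(Q)\subseteq\theta^{T_0}Q$ give $\Phi(V)\subseteq\theta V$. Moreover, $\Phi^{T_0}(Q)\subseteq(1+\varrho_{T_0-t})\Phi^t(Q)$ for each $t<T_0$. By (7), the opening of length $T_0$ therefore ends inside $cV$ for some $c>0$.

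*A block of $T$ steps.* Put $V_t=\Phi^t(V)$. We construct lists $\mathcal D^i_t$ of needed directions, backward in time. Let $\mathcal D^i_T$ be the at most $4n$ directions that Proposition 1(c) gives for $V^i_T$. For $t\ge1$ and $p\in\mathcal D^i_t$, the linear program
$$h(V^i_t,p)=\max\{p^\top\xi':E_j\xi'=F_j\xi_j,\ \xi_j\in V^j_{t-1},\ j\in\mathcal N_i\}$$
is feasible and bounded. By duality, there are multipliers $z_j$ with
$$p=\sum_{j\in\mathcal N_i}E_j^\top z_j,\qquad h(V^i_t,p)=\sum_{j\in\mathcal N_i}h(V^j_{t-1},F_j^\top z_j). \tag{11}$$
Place $E_j^\top z_j$ in $\mathcal P^j_t$ and $F_j^\top z_j$ in $\mathcal D^j_{t-1}$. Each agent lies in at most $\Delta$ neighborhoods, so the largest list grows by a factor of at most $\Delta$ per step. Hence $|\mathcal P^j_t|\le4n\Delta^T$.

Let $K_t$ be the nominal run of this block from $V$. We show by induction that $h(K^i_t,p)\le h(V^i_t,p)$ for all $p\in\mathcal D^i_t$. The case $t=0$ is trivial. For $t\ge1$, $\xi\in K^i_t$ and $j\in\mathcal N_i$,
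$$z_j^\top E_j\xi\le h(Y^j_t,E_j^\top z_j)\le h(K^j_{t-1},F_j^\top z_j)\le h(V^j_{t-1},F_j^\top z_j).$$
Summing over $j$ and using (11) completes the induction. All the sets are symmetric, so
$$K^i_T\subseteq[V^i_T]_{\mathcal D^i_T}\subseteq3\sqrt n\,V^i_T\subseteq3\sqrt n\,\theta^TV^i .$$

*The schedule.* Follow the opening by $J$ blocks. The run from $Q$ ends inside $c(3\sqrt n\,\theta^T)^JQ$, which lies in $\mu^{T_0+JT}Q$ for large $J$. Add a basis of the row space of $E_j$ to every list of agent $j$. By Assumption 1, the run is then bounded at every step. The size is at most $5n\Delta^T$, and Lemma 4 applies.

For the last assertion, take $T=\lfloor\ln(3\sqrt n)/\ln(1/\lambda)\rfloor+1$. Then $3\sqrt n\,\lambda^T<1$ and $\Delta^T\le\Delta(9n)^\kappa$. ∎

### H. Proof of Theorem 3

**Part (a).** By Assumption 2, each $R_j$ is given by a linear map $Z_j$ defined on a subspace. In particular, $R_j(Q)\subseteq\beta Q$ for all $j$ and some $\beta\ge1$, so every nominal run from $Q$ is bounded at every step.

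The tuples of subspaces $\Phi^k(\mathbb R^n,\dots,\mathbb R^n)$ decrease. After some number $T_0$ of steps they reach a fixed point $(W^1,\dots,W^N)$. Since $i\in\mathcal N_i$, we have $W^i\subseteq R_i(W^i)$. A linear map cannot increase dimension, so $Z_i$ is defined on all of $W^i$ and maps it bijectively onto itself. For $j\in\mathcal N_i$ it follows that $W^i\subseteq R_j(W^j)=W^j$. By strong connectivity, all the $W^i$ equal one subspace $W$.

The schedule has three phases.

*Phase 1.* Use the opening of length $T_0$. By (7), it ends inside $c(Q\cap W)$ for some $c>0$.

*Phase 2.* This phase has $T$ steps. By scaling and monotonicity, it suffices to treat its run from $Q\cap W$. That run stays in $W$. Bijections commute with intersections, so
$$\Phi^T(Q\cap W)^1=\bigcap Z_{j_T}\cdots Z_{j_1}(Q\cap W),$$
where the intersection is over walks with $j_t\in\mathcal N_{j_{t+1}}$ and $j_{T+1}=1$.

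For such a walk and a coordinate functional $f_0$, define $f_t=f_0\circ(Z_{j_t}\cdots Z_{j_1})^{-1}$ on $W$. The set above is defined within $W$ by the constraints $|f_T|\le1$. Select at most $n$ of them by Proposition 1(a). For each selected constraint and each $t\in[T]$, let agent $j_t$ use at step $t$ a direction that extends $f_t$ to $\mathbb R^n$. This schedule has size $n$.

Since $f_t\circ Z_{j_t}=f_{t-1}$, induction gives $|f_t|\le1$ on $K_t^{j_{t+1}}$. Therefore
$$K^1_T\subseteq n\,\Phi^T(Q\cap W)^1\subseteq n\varrho_TQ .$$

*Phase 3.* For $N-1$ steps, all agents use the coordinate directions. A bound $K^j_{t-1}\subseteq\rho Q$ gives $K^i_t\subseteq\beta\rho Q$ whenever $j\in\mathcal N_i$. Thus the bound of agent 1 reaches every agent.

The complete run ends inside $cn\beta^{N-1}\varrho_TQ$, and the factor $cn\beta^{N-1}$ does not depend on $T$. Since $\lambda_*<\mu$, this set lies in $\mu^{T_0+T+N-1}Q$ for large $T$. Lemma 4 applies.

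**Part (b).** Put $u=2/\lambda$, and split vectors into two halves in $\mathbb R^{n/2}$. Define
$$Z_1(z_1,z_2)=(u^{-1}z_2,\ u^3z_1),\qquad Z_2(z_1,z_2)=(u^3z_2,\ u^{-1}z_1),$$
and take the plant $x_{k+1}=d_k$, $y^j_k=d_k-Z_jx_k$. Assumption 2 holds. Also $\Phi(Q)^i=Z_1Q\cap Z_2Q=u^{-1}Q$, so $\lambda_*=\lambda/2$. Note that $Z_1^2=Z_2^2=u^2I$.

We use a determinant potential on the zero run. We maintain an ellipsoid $\mathcal E=\{\zeta:\zeta^\top\Xi\zeta\le1\}\subset\mathbb R^{n/2}$ such that, for each $j$ and every $z\in\mathcal E\times\mathcal E$, the trajectory $x_t=Z_j^tz$ is compatible for agent $j$. Initially $\Xi=I$.

On the sender's trajectories, a statement constrains a function $p_1^\top z_1+p_2^\top z_2$. Its interval must contain $\pm(h(\mathcal E,p_1)+h(\mathcal E,p_2))$. On the receiver's trajectories, the same statement constrains $\gamma_1p_1^\top z_1+\gamma_2p_2^\top z_2$, where $\gamma_1,\gamma_2\in\{1,u^4,u^{-4}\}$. Compatibility is therefore preserved by the update
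$$\Xi\ \leftarrow\ \Xi+u^8\sum_{l:\,p_l\ne0}\frac{p_lp_l^\top}{p_l^\top\Xi^{-1}p_l}.$$
Indeed, the new ellipsoid lies in $\mathcal E$, and its points satisfy $u^4|p_l^\top\zeta|\le h(\mathcal E,p_l)$.

Each rank-one term multiplies the determinant by at most $1+u^8\le u^9$. Up to the end of step $k$ there are at most $2m(k+1)$ statements, so $\det\Xi\le u^{36m(k+1)}$. The longest semi-axis of $\mathcal E$ is at least $(\det\Xi)^{-1/n}$.

For even $k$ we have $X^1_k\supseteq u^k(\mathcal E\times\mathcal E)$. The Euclidean diameter of $X^1_k$ is thus at least $u^{k-36m(k+1)/n}$, which is unbounded when $m<n/36$. ∎
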